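\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}

\def\X{{\mathcal{X}}}
\def\Y{{\mathcal{Y}}}
\def\E{{\mathbb{E}}}
\def\P{{\mathbb{P}}}
\def\R{{\mathbb{R}}}
\def\1{{\mathbf{1}}}
\def\e{{\mathsf{e}}}
\def\x{{\mathbf{x}}}
\def\eps{{\varepsilon}}
\def\hS{{\widehat{\Sigma}}}
\def\tS{{\widetilde{\Sigma}}}
\def\lnoisy{\succeq_{\textsf{\tiny ln}}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\out}{out}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Near-Linear Output Alphabets Suffice to\\Approximate the Mutual Information of Any Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
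\maketitle
\pagestyle{plain}

\begin{abstract}
Accurately quantizing the output of a channel with $n$ inputs can require exponentially many letters in $n$. We show that far fewer are needed if the outputs are sampled and reweighted instead of merged. For every finite channel with $n$ inputs and all $\eps,\gamma\in(0,1)$, there is a channel with $O(n\eps^{-2}\log^3(n/(\eps\gamma)))$ outputs whose mutual information is within $\eps(I+\gamma)$ of the original value $I$, simultaneously for all sources. The exponent of $n$ is optimal, and the guarantee extends to all codes of any block length $N$, with $N\gamma$ in place of $\gamma$. For bounded maximal leakage and fixed $\eps$ and $\gamma$, $O(\log n)$ outputs are enough. We then turn to $f$-divergences with operator convex $f$. If all likelihood ratios are at most $K$, then $O(nK^2\eps^{-2}\log n)$ outputs preserve all these divergences, and their contraction coefficients at all sources, within a factor $1-\eps$. Polynomial dependence on $K$ is unavoidable. Finally, for arbitrary channels, $O(n^2\eps^{-2}\log n)$ outputs preserve every ratio of output to input divergence within $\pm\eps$, and $\Omega(n^2)$ outputs can be necessary when $\eps\le 1/10$.
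\end{abstract}

\tableofcontents

\section{Introduction}

A standard way to analyze a complicated channel is to compare it with a simple one. Contraction coefficients make such a comparison with erasure channels, and Makur and Zheng \cite{MZ} showed that the underlying less noisy preorder is the same for all non-linear operator convex $f$-divergences. An erasure channel, however, retains only one number about the original channel. Finer comparisons are usually obtained by merging output letters \cite{TalVardy,KT}, and the number of letters that must remain can be exponential in the input alphabet size $n$ \cite{Tal}. This paper asks how many outputs are needed when the approximating channel may be chosen freely, but must be accurate \emph{for all sources at once}. For mutual information, with a small relative error and an arbitrarily small inverse polynomial additive error, we prove that the answer is nearly linear in $n$. For operator convex $f$-divergences with a small relative error, it is nearly linear when likelihood ratios are bounded and can be exponential otherwise. For the contraction ratios of these divergences with a small additive error, the worst case is quadratic up to a logarithm.

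\subsection{Outline}

Section \ref{Sec:Overview} fixes notation and reviews earlier work. Section \ref{Sec:Main} states and discusses the results. Section \ref{Sec:MI} proves the theorem on mutual information and extends it to codes. Section \ref{Sec:LN} treats the less noisy preorder, and section \ref{Sec:Quad} proves the quadratic bounds. Section \ref{Sec:Conclusion} lists open problems, and the appendices contain the remaining lower bounds.

\section{Overview of Channel Comparison and Approximation}
\label{Sec:Overview}

\subsection{Mutual Information and $f$-Divergence}

The input alphabet is $\X=\{1,\dots,n\}$ with $n\ge2$. Probability mass functions (pmfs) on $\X$, also called sources, are row vectors, and $\e_x$ is the point mass at $x$. A channel $W$ is a row stochastic matrix with a finite output alphabet $\Y$ of size $\out(W)$. We view it as a list of non-zero columns $w_y\in[0,\infty)^n$ that sum to the all-ones vector $\1$. Logarithms are natural, $\dagger$ denotes the pseudoinverse, $\preceq$ is the positive semidefinite order, and the constants in $O(\cdot)$ are universal.

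For a pmf $P$ and a column $w\ge0$, define:
\begin{equation}
\Ent_P(w)\triangleq\sum_{x\in\X}P(x)\,w(x)\log w(x)-(Pw)\log(Pw)\,.
\end{equation}
This is non-negative, and $\Ent_P(cw)=c\Ent_P(w)$ for $c\ge0$. The mutual information of the source-channel pair $(P,W)$ is:
\begin{equation}
\label{Eq:MI}
I(P,W)=\sum_{y\in\Y}\Ent_P(w_y)\,.
\end{equation}
For convex $f:(0,\infty)\to\R$ with $f(1)=0$, we write $D_f(R\|P)=\sum_xP(x)f(R(x)/P(x))$, with the usual limiting conventions at zero. The choices $t\log t$ and $(t-1)^2$ give Kullback-Leibler (KL) divergence $D$ and $\chi^2$-divergence. Both functions are operator convex. Whenever $PW$ has full support:
\begin{equation}
\label{Eq:Fisher}
\chi^2(RW\|PW)=(R-P)\,F_W(P)\,(R-P)^T,\qquad F_W(P)\triangleq\sum_{y\in\Y}\frac{w_yw_y^T}{Pw_y}\,.
\end{equation}
Two parameters of a channel will appear in our bounds.

\begin{definition}[Leakage and Likelihood Ratio]
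Let $M_y\triangleq\max_xw_y(x)$ and $\Lambda\triangleq\sum_yM_y\in[1,n]$. The number $\log\Lambda$ is the \emph{maximal leakage} of $W$ \cite{IWK}. We say that $W$ has \emph{likelihood ratios at most $K$} if $w_y(i)\le Kw_y(j)$ for all $y\in\Y$ and $i,j\in\X$.
\end{definition}

\subsection{Contraction Coefficients and Channel Preorders}

The contraction coefficient of a source-channel pair is:
\begin{equation}
\eta_f(P,W)\triangleq\sup_{R:\;0<D_f(R\|P)<\infty}\frac{D_f(RW\|PW)}{D_f(R\|P)}\,,
\end{equation}
where an empty supremum is $0$. Let $V$ be another channel on $\X$. It is \emph{degraded} from $W$ if it is $W$ followed by some channel. Following K\"orner and Marton \cite{KM}, $W$ is \emph{less noisy} than $V$, written $W\lnoisy V$, if $D(RW\|PW)\ge D(RV\|PV)$ for all $R,P$. It is \emph{more capable} than $V$ if $I(P,W)\ge I(P,V)$ for all $P$. Each of these three relations implies the next.

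\begin{proposition}[Characterizations of $\lnoisy$ {\cite[Theorem 1]{MP}, \cite[Section III-D]{MZ}}]
\label{Prop:Equiv}
Let $f$ be non-linear and operator convex with $f(1)=0$. Then $W\lnoisy V$ if and only if $D_f(RW\|PW)\ge D_f(RV\|PV)$ for all pmfs $R,P$.
\end{proposition}

The $\chi^2$ case is due to Makur and Polyanskiy, and the general case is due to Makur and Zheng, who build on \cite{CRS}. We will apply it to \emph{flagged mixtures}, in which one of two channels is chosen at random and the receiver is told which. The output $f$-divergence of such a mixture is the corresponding average. For example, erasing the output of $W$ with probability $\eps$ multiplies every output $f$-divergence by $1-\eps$.

\subsection{Output Alphabet Reduction and Sparsification}

Approximation by degraded channels underlies polar code construction \cite{TalVardy}. For a fixed source and fixed $n$, the worst case loss in mutual information with $L$ outputs has order $L^{-2/(n-1)}$ \cite{Tal,KT}. The same power law governs approximation from above \cite{KT,OT}. Moreover, \cite[Theorem 2]{Tal} shows that a loss of at most $\eps$ can require:
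\begin{equation}
\label{Eq:Tal}
L\ge\left(\frac{c}{n\eps}\right)^{(n-1)/2}
\end{equation}
for a universal constant $c>0$. Quantization in the less noisy preorder was used for binary symmetric-output channels in \cite{GRP}. Additive relaxations of the less noisy and more capable preorders are studied in \cite{KH}.

A separate literature approximates a long sum of non-negative functions by a short reweighted sum. Near-linear bounds are known for $\ell^1$-norms \cite{Talagrand}, quadratic forms \cite{SS}, and sums of suitable loss functions of one linear form each \cite{JLLS}. The $\ell^1$ case has been applied to total variation distances between measurement outcomes \cite{AL}, and \cite{Abd} reduces dimension for pairwise divergences in a finite set of pmfs. These results do not cover \eqref{Eq:MI}, whose terms are concave in $P$ and are differences of two quantities that may nearly cancel. The general theory of sensitivity sampling \cite{FL} pays the product of a total sensitivity and a dimension, which is at least quadratic in $n$ here. We borrow from these works the use of leverage scores, of the contraction principle, and of matrix concentration.

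\section{Main Results and Discussion}
\label{Sec:Main}

Our results answer four questions.
\begin{enumerate}
\item \emph{Can a channel with barely more outputs than inputs approximate $I(P,W)$ for every source $P$?}\\
Yes, for every $W$, by Theorem \ref{Thm:MI} in subsection \ref{Sub:MI}.
\item \emph{Does the approximation survive coding over many channel uses?}\\
Yes, with the same relative error, by Corollary \ref{Cor:Codes} in subsection \ref{Sub:Tensor}.
\item \emph{Can such a channel also approximate all output KL divergences in relative error?}\\
Yes if likelihood ratios are bounded, but not in general. See Theorem \ref{Thm:LN} and Proposition \ref{Prop:K} in subsection \ref{Sub:LN}.
\item \emph{How many outputs does an arbitrary channel need if contraction ratios may have a small additive error?}\\
About $n^2$ in the worst case, by Theorem \ref{Thm:Quad} in subsection \ref{Sub:Quad}.
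\end{enumerate}
Each construction is randomized and succeeds with probability at least $\frac12$. The resulting channel $V$ is generally not degraded from $W$. It can replace $W$ in an analysis, or in a design where the channel is ours to choose, but it is not a quantizer for the output of $W$.

\subsection{Sparsification for Mutual Information}
\label{Sub:MI}

\begin{theorem}[Near-Linear Sparsification]
\label{Thm:MI}
Let $W$ be a channel with $n$ inputs, and let $\eps\in(0,1)$.
\begin{enumerate}
\item Let $\gamma\in(0,1]$ and $\ell=\log(4\Lambda/(\eps\gamma))$. There is a channel $V$ with:
$$\out(V)=O\!\left(\min\left\{n,\frac{\Lambda}{\gamma}\right\}\frac{\ell^2\log(n\ell)}{\eps^2}\right)$$
such that for every pmf $P$:
\begin{equation}
\label{Eq:Main}
|I(P,V)-I(P,W)|\le\eps\,\big(I(P,W)+\gamma\big)\,.
\end{equation}
\item If every entry of $W$ is at least $\delta>0$, then \eqref{Eq:Main} holds with $\gamma=0$ for some $V$ with $\out(V)=O(n\eps^{-2}\log^3(n/(\eps\delta)))$.
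\end{enumerate}
In both cases $V$ consists of rescaled columns of $W$ and one further strictly positive column.
\end{theorem}

The proof is in section \ref{Sec:MI}. Its main step writes $\Ent_P(w)$ as an integral of Lipschitz functions of polynomials of degree at most three in $P$. Uniformity over all sources then costs a union bound over triples of inputs, instead of one over a net of the simplex.

Several comments are in order. Firstly, part 1 makes no assumption on $W$, and its bound does not involve $|\Y|$. Taking $\gamma=n^{-100}$ still gives $O(n\eps^{-2}\log^3(n/\eps))$ outputs. This should be compared with \eqref{Eq:Tal}, which concerns a single source.

Secondly, for fixed $\eps$, $\gamma$ and $\Lambda$, the bound is $O(\log n)$. Thus the $n$ rows of a channel with bounded leakage can be moved to a simplex of logarithmic dimension, while the mutual information of every weighting of the rows changes by a small additive amount.

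Thirdly, part 2 says that each of $W$ and $V$ is more capable than the other followed by an erasure with probability $\eps$.

Finally, the next proposition, proved in Appendix \ref{App:Opt}, shows that several features of the theorem cannot be improved.

\begin{proposition}[Limits of Sparsification]
\label{Prop:Opt}
\leavevmode
\begin{enumerate}
\item For the identity channel, \eqref{Eq:Main} forces $\out(V)\ge n^{1-\eps}e^{-\eps\gamma}$.
\item For infinitely many $n$, there is a channel with $\Lambda\le2$ for which \eqref{Eq:Main} with $\gamma=1$ and $\eps\le\frac1{10}$ forces $\out(V)\ge\log n/\log5$.
\item For even $n\ge4$, there is a channel for which any $V$ of the form in Theorem \ref{Thm:MI} that satisfies \eqref{Eq:Main} with $\gamma=0$ and $\eps<1$ has $\out(V)\ge n^2/4$.
\end{enumerate}
\end{proposition}

\subsection{Sparsification in the Less Noisy Preorder}
\label{Sub:LN}

Mutual information is an average of divergences. The next theorem controls each divergence separately.

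\begin{theorem}[Less Noisy Sparsification]
\label{Thm:LN}
Let $W$ have $n$ inputs and likelihood ratios at most $K$, where $K>1$, and let $\eps\in(0,1)$. There is a channel $V$ with likelihood ratios at most $K$ and $\out(V)\le110\,nK^2\eps^{-2}\log(8n)$ such that:
\begin{equation}
\label{Eq:LN}
(1-\eps)\,D_f(RW\|PW)\le D_f(RV\|PV)\le D_f(RW\|PW)
\end{equation}
for all pmfs $R,P$ and all operator convex $f$ with $f(1)=0$. In particular, $(1-\eps)\,\eta_f(P,W)\le\eta_f(P,V)\le\eta_f(P,W)$.
\end{theorem}

This is proved in section \ref{Sec:LN}, which also derives a polynomial counterpart of \eqref{Eq:Tal} for arbitrary channels. The constants in \eqref{Eq:LN} do not depend on the smallest probability of the source.

The hypothesis on $W$ is exactly $(\log K)$-local differential privacy. So every locally private mechanism can be replaced by an equally private one that sends $\log_2(nK^2\eps^{-2}\log n)+O(1)$ bits and uses no shared randomness. By \eqref{Eq:Fisher}, the replacement keeps a fraction $1-\eps$ of the Fisher information in every smooth statistical model on $\X$. Earlier general reductions optimize one utility at a time \cite{KOV}, use public randomness \cite{BS}, or rely on pseudorandom generators \cite{FT}.

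Some restriction on $W$ is necessary, even when the columns of $V$ are arbitrary.

\begin{proposition}[Dependence on the Likelihood Ratio]
\label{Prop:K}
Let $n$ be even, $J=\binom{n}{n/2}$, and $K=3nJ^2$. There is a channel with $n$ inputs and likelihood ratios at most $K$ such that every $V$ satisfying \eqref{Eq:LN} for KL divergence with $\eps=\frac12$ has $\out(V)\ge J$.
\end{proposition}

The proof is in Appendix \ref{App:K}. Hence $K^2$ cannot be replaced by $K^a$ with $a<\frac12$, even at the cost of any polynomial factor in $n$.

\subsection{Contraction Ratios of Arbitrary Channels}
\label{Sub:Quad}

The restriction disappears if errors are measured against the input divergence.

\begin{theorem}[Quadratic Sparsification]
\label{Thm:Quad}
For every channel $W$ with $n$ inputs and every $\eps\in(0,1)$, there is a channel $V$ with $\out(V)=O(n\Lambda\eps^{-2}\log(2\Lambda))=O(n^2\eps^{-2}\log n)$ such that:
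\begin{equation}
\label{Eq:Quad}
|D_f(RV\|PV)-D_f(RW\|PW)|\le\eps\,D_f(R\|P)
\end{equation}
for all operator convex $f$ with $f(1)=0$ and all pmfs $R,P$ with $D_f(R\|P)<\infty$. Conversely, for every $n$ there is a channel for which \eqref{Eq:Quad}, for KL divergence alone, forces $\out(V)\ge(1-9\eps)\binom n2$.
\end{theorem}

This is proved in section \ref{Sec:Quad}. It implies that $|\eta_f(P,V)-\eta_f(P,W)|\le\eps$ for every source.

\section{Proof of Sparsification for Mutual Information}
\label{Sec:MI}

\subsection{Bounds on the Entropy Functional using Hellinger Distance}

In this subsection, fix a pmf $P$ and a column $w\ge0$. Write $P_i=P(i)$, $w_i=w(i)$, $\bar w=Pw$, and $h_{ij}=(\sqrt{w_i}-\sqrt{w_j})^2$. The first lemma is standard.

\begin{lemma}[Pairwise Bounds]
\label{Lem:Pair}
We have $\Ent_P(w)\ge\frac12\sum_{i,j}P_iP_jh_{ij}$. If $\bar w>0$, then $\Ent_P(w)\le\frac1{2\bar w}\sum_{i,j}P_iP_j(w_i-w_j)^2$.
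\end{lemma}

\begin{proof}
If $\bar w=0$, both sides of the first bound vanish. Otherwise, $\Ent_P(w)$ is the $P$-average of $w_i\log(w_i/\bar w)-w_i+\bar w$. Since $2(1-z^{-1/2})\le\log z\le z-1$, this quantity lies between $(\sqrt{w_i}-\sqrt{\bar w})^2$ and $(w_i-\bar w)^2/\bar w$. The average of the former is at least the variance of $\sqrt w$, and the average of the latter is the variance of $w$ divided by $\bar w$.
\end{proof}

For $s>0$, define:
\begin{equation}
a_{ij}(s)\triangleq\frac{s\,(w_i-w_j)^2}{2(w_i+s)(w_j+s)}\,,\qquad\kappa_k(s)\triangleq\frac{s}{w_k+s}\in(0,1]\,,
\end{equation}
and their averages $a(s)\triangleq\sum_{i,j}P_iP_ja_{ij}(s)$ and $\kappa(s)\triangleq\sum_kP_k\kappa_k(s)$. The next identity removes the cancellation in the definition of $\Ent_P$.

\begin{lemma}[Integral Representation]
\label{Lem:Int}
We have:
\begin{equation}
\label{Eq:Int}
\Ent_P(w)=\int_0^\infty\frac{\kappa(s)\,a(s)}{1+a(s)/s}\,\frac{ds}{s}\,.
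\end{equation}
If all entries of $w$ lie in $[\delta,M]$, then:
\begin{equation}
\label{Eq:aBound}
a_{ij}(s)\le h_{ij}\,\min\left\{\frac12,\frac{2M}{s},\frac{2s}{\delta}\right\},
\end{equation}
where the last term is omitted if $\delta=0$.
\end{lemma}

\begin{proof}
The classical formula $z\log z=\int_0^\infty\big(\frac z{1+s}-\frac z{z+s}\big)\,ds$, valid for $z\ge0$, gives:
$$\Ent_P(w)=\int_0^\infty\left(\kappa(s)-\frac{s}{\bar w+s}\right)ds\,.$$
Symmetrizing in $i$ and $j$, we find:
$$\frac{\bar w+s}{s}\,\kappa(s)=\frac12\sum_{i,j}P_iP_j\left(\frac{w_i+s}{w_j+s}+\frac{w_j+s}{w_i+s}\right)=1+\frac{a(s)}s\,.$$
Hence $s/(\bar w+s)=\kappa(s)/(1+a(s)/s)$, which yields \eqref{Eq:Int}. For \eqref{Eq:aBound}, write $(w_i-w_j)^2=h_{ij}(\sqrt{w_i}+\sqrt{w_j})^2$, and note that $(w_i+s)(w_j+s)$ is at least each of $s(\sqrt{w_i}+\sqrt{w_j})^2$, $s^2$, and $w_iw_j$.
\end{proof}

\subsection{Sampling Estimates}
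\label{Sub:Sampling}

All our constructions use the following scheme. Given weights $\sigma_y>0$ with sum $S$, draw $Y_1,\dots,Y_m$ independently with $\P(Y_q=y)=\sigma_y/S$. Let $c_y=S\,|\{q:Y_q=y\}|/(m\sigma_y)$. Then $\E[c_y]=1$, and at most $m$ of the $c_y$ are non-zero. With independent uniform signs $\xi_1,\dots,\xi_m$, define for a function $\phi$ on $\Y$:
$$\Sigma[\phi]\triangleq\sum_y\phi(y),\qquad\hS[\phi]\triangleq\sum_yc_y\phi(y),\qquad\tS[\phi]\triangleq\frac Sm\sum_{q=1}^m\xi_q\frac{\phi(Y_q)}{\sigma_{Y_q}}\,.$$
For any bounded family of real functions, the symmetrization inequality \cite[Lemma 6.3]{LT} gives:
\begin{equation}
\label{Eq:Sym}
\E\sup_\phi\big|\hS[\phi]-\Sigma[\phi]\big|\le2\,\E\sup_\phi\big|\tS[\phi]\big|\,.
\end{equation}
Call $\phi$ \emph{admissible} if $|\phi(y)|\le\sigma_y$ for all $y$ and $\sum_y|\phi(y)|\le1$.

\begin{lemma}[Finite Families]
\label{Lem:Finite}
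Let $\mathcal K$ be a finite family of admissible functions, and suppose $S\log(2|\mathcal K|)/m\le\omega^2$ with $0<\omega\le1$. Then:
$$\E\max_{\phi\in\mathcal K}\big|\tS[\phi]\big|\le2\omega,\qquad\E\max_{\phi\in\mathcal K}\big|\hS[\phi]-\Sigma[\phi]\big|\le4\omega\,.$$
\end{lemma}

\begin{proof}
The variable $S\xi_q\phi(Y_q)/\sigma_{Y_q}$ has mean zero, modulus at most $S$, and variance $S\sum_y\phi(y)^2/\sigma_y\le S$. Let $\lambda=\omega/S$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we get $\E\exp(\pm\lambda m\tS[\phi])\le\exp(m\lambda^2S)$. Summing over $\phi$ and both signs, and applying Jensen's inequality, bounds the first expectation by $(\log(2|\mathcal K|)+m\lambda^2S)/(m\lambda)\le2\omega$. The second bound follows from \eqref{Eq:Sym}.
\end{proof}

We also need the following form of the contraction principle.

\begin{lemma}[Vector Contraction {\cite{Maurer}}]
\label{Lem:Maurer}
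For $1\le q\le m$, let $\psi_q,\alpha_q,\beta_q$ be bounded real functions on a set $\mathcal T$. Suppose $|\psi_q(p)-\psi_q(p')|$ is at most $\mathsf L$ times the Euclidean distance between $(\alpha_q(p),\beta_q(p))$ and $(\alpha_q(p'),\beta_q(p'))$, for all $p,p'\in\mathcal T$. Then, for independent uniform signs $\xi_q,\xi_q'$:
$$\E\sup_{p}\sum_q\xi_q\psi_q(p)\le\sqrt2\,\mathsf L\;\E\sup_{p}\sum_q\big(\xi_q\alpha_q(p)+\xi_q'\beta_q(p)\big)\,.$$
\end{lemma}

The statement in \cite{Maurer} has $\mathcal T$ countable. This is no restriction here, since there are only finitely many sign patterns.

\subsection{Proof of Theorem \ref{Thm:MI}}

\begin{proof}
We prove both parts together. Let $\tau=\eps/20$. In part 1, set $\gamma'=\gamma$. In part 2, set $\gamma=\tau\delta$ and $\gamma'=0$. In both cases let $\ell=\log(4\Lambda/(\eps\gamma))\ge\log4$. We abbreviate $I=I(P,W)$.

Write $h_{ij}(y)$ for the quantity $h_{ij}$ of the column $w_y$, and let $H_{ij}=\sum_yh_{ij}(y)\le2$. Lemma \ref{Lem:Pair} gives:
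\begin{equation}
\label{Eq:HI}
\sum_{i,j}P_iP_jH_{ij}\le2I\,.
\end{equation}

\emph{Step 1: The sampling weights.} With the convention $0/0=0$, let:
$$\sigma_y=\max\left\{M_y,\;\max_{i,j}\frac{h_{ij}(y)}{H_{ij}+\gamma'}\right\}.$$
Let $z_y$ be the entrywise square root of $w_y$, and let $Z=\sum_yz_yz_y^T$. For any row vector $g$, the Cauchy-Schwarz inequality gives $(gz_y)^2\le(z_y^TZ^\dagger z_y)(gZg^T)$. The choices $g=\e_x$ and $g=\e_i-\e_j$ have $gZg^T=1$ and $gZg^T=H_{ij}$, respectively. So $\sigma_y\le z_y^TZ^\dagger z_y$, and $S\le\rank Z\le n$. In part 1, we also have $S\le\Lambda/\gamma$, because $h_{ij}(y)\le M_y$.

Let $m$ be the least integer for which:
$$\omega\triangleq\sqrt{\frac{S\log(12n^3\ell)}{m}}\le\frac{\tau}{2000\,\ell}\,.$$
Then $m+1=O(S\eps^{-2}\ell^2\log(n\ell))$, which has the order claimed in each part. Lemma \ref{Lem:Finite} applies with this $\omega$ to any family of at most $6n^3\ell$ admissible functions.

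\emph{Step 2: A change of scale that depends on the source.} Let $d(P)=\sum_{i,j}P_iP_j(H_{ij}+\gamma)\in[\gamma,3]$. Let $t=t(P)$ be the least element of $\{\gamma,2\gamma,4\gamma,\dots\}$ that is at least $d(P)$. It takes at most $\log_2(12/\gamma)\le3\ell$ values, and by \eqref{Eq:HI}:
\begin{equation}
\label{Eq:t}
d(P)\le t(P)\le2d(P)\le4(I+\gamma)\,.
\end{equation}
Apply \eqref{Eq:Int} to $w_y$ and substitute $s=u\,t(P)M_y$. This gives:
\begin{equation}
\label{Eq:psi}
\frac{\Ent_P(w_y)}{t(P)}=\int_0^\infty\psi_{u,P}(y)\,\frac{du}u\,,\qquad\psi_{u,P}(y)\triangleq\frac{\beta_{u,P}(y)}{1+\alpha_{u,P}(y)/(uM_y)}\,,
\end{equation}
where $\alpha_{u,P}(y)=a(s)/t$ and $\beta_{u,P}(y)=\kappa(s)a(s)/t$ are evaluated for the column $w_y$. We have $0\le\beta_{u,P}\le\alpha_{u,P}$, and therefore $0\le\psi_{u,P}(y)\le uM_y$.

The purpose of the substitution is that the map $(\alpha,\beta)\mapsto\beta/(1+\alpha/(uM_y))$ does not depend on $P$. Both of its partial derivatives have modulus at most $1$ on the convex set $\{0\le\beta\le\alpha\}$, so it is $\sqrt2$-Lipschitz there.

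\emph{Step 3: Reduction to triples of inputs.} Fix $u>0$, and let $\theta(u)=\min\{1,2/(u\gamma)\}$. For $i,j,k\in\X$ and each possible value $t$, define, with $s=utM_y$:
$$\phi_{ijt}(y)=\frac{a_{ij}(s)}{\theta(u)\,(H_{ij}+\gamma)}\,,\qquad\phi_{ijkt}(y)=\kappa_k(s)\,\phi_{ijt}(y)\,.$$
By \eqref{Eq:aBound} and $t\ge\gamma$, both lie between $0$ and $h_{ij}(y)/(H_{ij}+\gamma)$. So they are admissible, and there are at most $6n^3\ell$ of them. With $t=t(P)$:
$$\alpha_{u,P}=\theta(u)\sum_{i,j}P_iP_j\frac{H_{ij}+\gamma}{t}\,\phi_{ijt}\,,\qquad\beta_{u,P}=\theta(u)\sum_{i,j,k}P_iP_jP_k\frac{H_{ij}+\gamma}{t}\,\phi_{ijkt}\,.$$
The coefficients in each sum are non-negative and add up to $d(P)/t\le1$. By Lemma \ref{Lem:Finite}, both $\E\sup_P|\tS[\alpha_{u,P}]|$ and $\E\sup_P|\tS[\beta_{u,P}]|$ are at most $2\omega\theta(u)$.

Applying Lemma \ref{Lem:Maurer} conditionally on $Y_1,\dots,Y_m$, with $\mathsf L=\sqrt2$, we obtain $\E\sup_P\tS[\psi_{u,P}]\le8\omega\theta(u)$. Since $\psi_{u,P}=0$ when $P$ is a point mass, and the signs are symmetric, inserting an absolute value costs at most a factor of $2$. Thus \eqref{Eq:Sym} yields:
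\begin{equation}
\label{Eq:OneScale}
\E\sup_P\big|\hS[\psi_{u,P}]-\Sigma[\psi_{u,P}]\big|\le32\,\omega\,\theta(u)\,.
\end{equation}
The left side is also at most $2u\Lambda$, because $0\le\psi_{u,P}(y)\le uM_y$.

\emph{Step 4: Integration over scales.} Let $\hat I(P)=\sum_yc_y\Ent_P(w_y)$ and $u_0=\tau/(16\Lambda)$. In \eqref{Eq:psi}, use the bound $2u\Lambda$ for $u\le u_0$ and \eqref{Eq:OneScale} for $u>u_0$. Since $1+\log(2/(\gamma u_0))=\ell+1+\log160\le6\ell$:
$$\E\sup_P\frac{|\hat I(P)-I|}{t(P)}\le2\Lambda u_0+32\,\omega\left(1+\log\frac2{\gamma u_0}\right)\le\frac\tau8+192\,\omega\ell\le\frac\tau4\,.$$
By Markov's inequality and \eqref{Eq:t}, with probability at least $\frac34$:
\begin{equation}
\label{Eq:Event1}
|\hat I(P)-I|\le4\tau(I+\gamma)\quad\text{for all }P\,.
\end{equation}

\emph{Step 5: Restoring the row sums.} Consider the functions:
$$y\mapsto w_y(x)\qquad\text{and}\qquad y\mapsto\frac{w_y(i)-w_y(j)}{2\sqrt{H_{ij}+\gamma'}}\,.$$
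They are admissible, since $|w_y(i)-w_y(j)|\le2\sqrt{M_yh_{ij}(y)}$, and $\sum_y|w_y(i)-w_y(j)|\le2\sqrt{H_{ij}}$ by the Cauchy-Schwarz inequality.

In part 2, we add the functions $b_{ijk}/(\ell H_{ij})$, where $b_{ijk}(y)=\int_0^\infty\kappa_k(s)a_{ij}(s)\,ds/s$ is evaluated for $w_y$. These are admissible too, because \eqref{Eq:aBound} with $M=1$ gives:
$$0\le b_{ijk}(y)\le\left(1+\tfrac12\log(16/\delta)\right)h_{ij}(y)\le\ell\,h_{ij}(y)\,.$$
If a denominator above vanishes, then so does the numerator, and we omit that function.

There are at most $3n^3$ functions in total. By Lemma \ref{Lem:Finite} and Markov's inequality, with probability at least $\frac34$ all of them satisfy $|\hS[\phi]-\Sigma[\phi]|\le16\omega\le\tau/\ell$. Fix a sample for which this and \eqref{Eq:Event1} both hold. The vector $r=\sum_yc_yw_y$ then satisfies:
$$|r(x)-1|\le\tau,\qquad|r(i)-r(j)|\le2\tau\sqrt{H_{ij}+\gamma'}\,.$$
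Let $v=(1+2\tau)\1-r$, whose entries are at least $\tau$. Let $V$ have the columns $c_yw_y/(1+2\tau)$ for $c_y>0$, together with $v/(1+2\tau)$. These sum to $\1$, so $V$ is a channel with $\out(V)\le m+1$. By homogeneity, Lemma \ref{Lem:Pair}, and \eqref{Eq:HI}:
\begin{equation}
\label{Eq:Spare}
(1+2\tau)\,I(P,V)=\hat I(P)+\Ent_P(v),\qquad0\le\Ent_P(v)\le2\tau\sum_{i,j}P_iP_j(H_{ij}+\gamma')\le4\tau(I+\gamma')\,.
\end{equation}
Combining this with \eqref{Eq:Event1} gives:
\begin{equation}
\label{Eq:Half}
|I(P,V)-I|\le10\tau(I+\gamma)=\frac\eps2\,(I+\gamma)\,,
\end{equation}
which proves part 1.

\emph{Step 6: Sources with very small mutual information.} In part 2, \eqref{Eq:Half} settles every $P$ with $I\ge\gamma$. Suppose $I<\gamma=\tau\delta$. For every column and every $s$, \eqref{Eq:aBound} and \eqref{Eq:HI} give $a(s)/s\le4I/\delta<4\tau$. So by \eqref{Eq:Int}, the function $B_P=\sum_{i,j,k}P_iP_jP_kb_{ijk}$ satisfies:
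$$\Ent_P(w_y)\le B_P(y)\le(1+4\tau)\Ent_P(w_y)\,.$$
By Step 5 and \eqref{Eq:HI}, $|\hS[B_P]-\Sigma[B_P]|\le\tau\sum_{i,j}P_iP_jH_{ij}\le2\tau I$. It follows that $|\hat I(P)-I|\le6\tau I$. Now \eqref{Eq:Spare} with $\gamma'=0$ gives $|I(P,V)-I|\le12\tau I\le\eps I$.
\end{proof}

\subsection{Tensorization of the Approximation}
\label{Sub:Tensor}

Because \eqref{Eq:Main} holds for all sources, it passes to dependent inputs. The proof uses the familiar argument of exchanging one channel use at a time, cf.\ \cite{KM,KH}.

\begin{corollary}[Approximation for All Codes]
\label{Cor:Codes}
Suppose $V$ satisfies \eqref{Eq:Main} for all $P$, with $\eps\in(0,1)$ and $\gamma\ge0$. Let $(U,X^N)$ have any joint pmf, and let $Y^N$ and $Z^N$ be the outputs of memoryless uses of $W$ and $V$ on $X^N$. Then:
\begin{align*}
|I(X^N;Z^N)-I(X^N;Y^N)|&\le\eps\,\big(I(X^N;Y^N)+N\gamma\big),\\
|I(U;Z^N)-I(U;Y^N)|&\le2\eps\,\big(I(X^N;Y^N)+N\gamma\big).
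\end{align*}
\end{corollary}

\begin{proof}
Suppose $I(P,V)\ge\lambda I(P,W)-\mu$ for all $P$, where $\lambda\in[0,1]$. Let $\tilde Y_k$ be $Y_k$ erased independently with probability $1-\lambda$, and take all channel uses to be conditionally independent given $X^N$. For $A_k=(Z^{k-1},\tilde Y_{k+1}^N)$:
$$I(X^N;A_k,Z_k)-I(X^N;A_k,\tilde Y_k)=I(X_k;Z_k|A_k)-\lambda I(X_k;Y_k|A_k)\ge-\mu\,.$$
Summing over $k$ gives $I(X^N;Z^N)\ge I(X^N;\tilde Y^N)-N\mu$. Since $H(Y_k|\tilde Y^{k-1})\ge H(Y_k|Y^{k-1})$:
$$I(X^N;\tilde Y^N)=\lambda\sum_kI(X_k;Y_k|\tilde Y^{k-1})\ge\lambda\sum_kI(X_k;Y_k|Y^{k-1})=\lambda I(X^N;Y^N)\,.$$
Apply this with $(\lambda,\mu)=(1-\eps,\eps\gamma)$. Then exchange $W$ and $V$, and apply it with $(\lambda,\mu)=(\frac1{1+\eps},\frac{\eps\gamma}{1+\eps})$. This proves the first bound. For the second, write $I(U;Y^N)=I(X^N;Y^N)-I(X^N;Y^N|U)$, and use the first bound with and without conditioning on $U$.
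\end{proof}

\section{Proof of Sparsification in the Less Noisy Preorder}
\label{Sec:LN}

By Proposition \ref{Prop:Equiv}, it is enough to approximate the matrices $F_W(P)$. We expand them in a power series whose coefficients are positive semidefinite and independent of $P$, and then approximate all coefficients with one sample.

\subsection{Proof of Theorem \ref{Thm:LN}}

The next lemma is \cite[Theorem 1.1]{Tropp}, applied on the range of $\Gamma$ after conjugation by $\Gamma^{-1/2}$.

\begin{lemma}[Matrix Chernoff Bound]
\label{Lem:Chernoff}
Let $A$ be a finite sum of independent positive semidefinite $n\times n$ random matrices, and let $\Gamma=\E[A]$. If each summand is $\preceq\nu\Gamma$, then for $\tau\in(0,1)$, the relation $-\tau\Gamma\preceq A-\Gamma\preceq\tau\Gamma$ fails with probability at most $2n\exp(-\tau^2/(3\nu))$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{Thm:LN}]
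Let $\rho=1-1/K$, $G_y=w_yw_y^T/M_y$, and $G=\sum_yG_y$. For $k\ge0$ and a word $\x=(x_1,\dots,x_k)\in\X^k$, define:
$$g_\x(y)=\prod_{l=1}^k\left(1-\frac{w_y(x_l)}{M_y}\right)\in[0,\rho^k],\qquad G^\x=\sum_yg_\x(y)\,G_y,\qquad P(\x)=\prod_{l=1}^kP(x_l)\,.$$
The geometric series $M_y/(Pw_y)=\sum_{k\ge0}(1-Pw_y/M_y)^k$ gives:
\begin{equation}
\label{Eq:Series}
F_W(P)=\sum_{k\ge0}\sum_{\x\in\X^k}P(\x)\,G^\x\succeq G\,.
\end{equation}

Sample as in subsection \ref{Sub:Sampling} with $\sigma_y=\operatorname{tr}(G^\dagger G_y)$. Then $S=\rank G\le n$ and $G_y\preceq\sigma_yG$. Take $\tau=\eps/6$ and $m=\lceil3nK^2\tau^{-2}\log(8n)\rceil$. Let $\hat G^\x$ and $\hat F(P)$ be the sums defining $G^\x$ and $F_W(P)$, with the $y$th term multiplied by $c_y$. The identity in \eqref{Eq:Series} holds for them as well.

Let $\lambda_k=(k+1)\rho^k/K^2$, so that $\sum_k\lambda_k=1$. For $\x\in\X^k$, the matrix $\hat G^\x+\lambda_kG$ has mean $\Gamma=G^\x+\lambda_kG$. Each of the $m$ independent summands of $\hat G^\x$ satisfies:
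$$\frac{S\,g_\x(Y_q)}{m\,\sigma_{Y_q}}\,G_{Y_q}\preceq\frac{n\rho^k}{m}\,G\preceq\frac{nK^2}{(k+1)m}\,\Gamma\,.$$
We split the deterministic matrix $\lambda_kG$ into equal pieces small enough to obey the same bound. By Lemma \ref{Lem:Chernoff}, the relation:
\begin{equation}
\label{Eq:Word}
-\tau(G^\x+\lambda_kG)\preceq\hat G^\x-G^\x\preceq\tau(G^\x+\lambda_kG)
\end{equation}
fails with probability at most $2n(8n)^{-(k+1)}$. Summed over all words, these probabilities total $2\sum_{k\ge0}8^{-(k+1)}=\frac27$. Fix a sample for which \eqref{Eq:Word} holds for every word. Multiplying by $P(\x)$, summing, and using \eqref{Eq:Series}, we get with $\zeta=2\tau$:
\begin{equation}
\label{Eq:Spectral}
-\zeta F_W(P)\preceq\hat F(P)-F_W(P)\preceq\zeta F_W(P)\quad\text{for all }P\,.
\end{equation}

We next restore the row sums. Let $r=\sum_yc_yw_y$. For every $P$, we have $\hat F(P)P^T=r$, $F_W(P)P^T=\1$, and $PF_W(P)P^T=1$. So \eqref{Eq:Spectral} implies that for every row vector $g$:
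\begin{equation}
\label{Eq:Bilinear}
|g(r-\1)|=\big|g\big(\hat F(P)-F_W(P)\big)P^T\big|\le\zeta\sqrt{gF_W(P)g^T}\,.
\end{equation}
Taking $g=P=\e_x$ gives $|r(x)-1|\le\zeta$. Hence $v=(1+2\zeta)\1-r$ has entries at least $\zeta$. Let $V$ have the columns $c_yw_y/(1+2\zeta)$ for $c_y>0$, together with $v/(1+2\zeta)$. It is a channel with $\out(V)\le m+1\le110\,nK^2\eps^{-2}\log(8n)$.

For $g=R-P$ we have $g\1=0$, so \eqref{Eq:Bilinear} gives $(gv)^2/(Pv)\le\zeta\,\chi^2(RW\|PW)$. Since:
$$(1+2\zeta)\,\chi^2(RV\|PV)=g\hat F(P)g^T+\frac{(gv)^2}{Pv}\,,$$
the left side lies between $1-\zeta$ and $1+2\zeta$ times $\chi^2(RW\|PW)$. As $(1-\zeta)/(1+2\zeta)\ge1-3\zeta=1-\eps$, this is \eqref{Eq:LN} for $\chi^2$-divergence. By Proposition \ref{Prop:Equiv}, $W\lnoisy V\lnoisy W'$, where $W'$ is $W$ followed by an erasure with probability $\eps$. The same proposition then gives \eqref{Eq:LN} for every operator convex $f$.

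Finally, apply \eqref{Eq:Bilinear} with $g=\e_i-\e_j$ and $P=\e_j$. Since $\chi^2(\e_iW\|\e_jW)\le(K-1)^2$, we get $v(i)\le v(j)+\zeta(K-1)\le Kv(j)$. The other columns of $V$ are multiples of columns of $W$, so $V$ has likelihood ratios at most $K$.
\end{proof}

\subsection{Approximation of Arbitrary Channels from Below}

Adding a little noise bounds the likelihood ratios of any channel. As a result, the exponential cost in \eqref{Eq:Tal} becomes polynomial when degradation is relaxed to the less noisy preorder.

\begin{corollary}[Polynomial Approximation from Below]
\label{Cor:Below}
For every channel $W$ with $n$ inputs and every $\eps\in(0,\frac12]$, there is a channel $V$ with $W\lnoisy V$ and $\out(V)\le110\,n\Lambda^2\eps^{-4}\log(8n)$ such that $I(P,V)\ge(1-2\eps)I(P,W)-H_{\mathsf b}(\eps)$ for all $P$, where $H_{\mathsf b}$ is the binary entropy function.
\end{corollary}

\begin{proof}
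With probability $\eps$, replace the output of $W$ by an independent letter with pmf $M_y/\Lambda$. The resulting channel $W_1$ is degraded from $W$, and it has likelihood ratios at most $\Lambda/\eps$. Revealing whether the replacement occurred adds at most $H_{\mathsf b}(\eps)$ to the mutual information, so $I(P,W_1)\ge(1-\eps)I(P,W)-H_{\mathsf b}(\eps)$. Now apply Theorem \ref{Thm:LN} to $W_1$, and use $I(P,V)=\sum_xP(x)D(\e_xV\|PV)$.
\end{proof}

\section{Proof of the Quadratic Bounds}
\label{Sec:Quad}

The upper bound is an application of sensitivity sampling. Recall that the \emph{pseudo-dimension} of a family of real functions is the largest $k$ for which there are points $y_1,\dots,y_k$ and thresholds $t_1,\dots,t_k$ such that the conditions $\phi(y_l)>t_l$ realize all $2^k$ truth patterns. We use two published facts.
\begin{enumerate}
\item \emph{Relative approximation} \cite{LLS}: Consider a family of $[0,1]$-valued functions on a finite probability space with pseudo-dimension at most $d$, where $d\ge1$, and let $\mu,\nu\in(0,\frac12]$. The empirical means $\hat\E$ of $O(d\mu^{-2}\nu^{-1}\log(1/\nu))$ independent samples satisfy $|\hat\E\phi-\E\phi|\le\mu(\hat\E\phi+\E\phi+\nu)$ for all $\phi$, with probability at least $\frac12$.
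\item \emph{Sign patterns} \cite{Warren}: Any $k\ge p$ real polynomials of degree at most $2$ in $p$ variables have at most $(8ek/p)^p$ sign patterns in $\{-,+\}^k$.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{Thm:Quad}]
For a pmf $P$ with full support, let $\Delta_P$ be the diagonal matrix with entries $1/P(x)$. The Cauchy-Schwarz inequality gives $(gw_y)^2/(Pw_y)\le\sum_xw_y(x)g(x)^2/P(x)$ for every row vector $g$. Hence $F_W(P)\preceq\Delta_P$, and whenever $g\Delta_Pg^T\le1$, the function:
$$\phi_{P,g}(y)=\frac{(gw_y)^2}{M_y\,(Pw_y)}$$
takes values in $[0,1]$. Sample with $\sigma_y=M_y$, so that $S=\Lambda$ and $\E\phi_{P,g}=gF_W(P)g^T/\Lambda\le1/\Lambda$.

The condition $\phi_{P,g}(y)>t$ is a quadratic inequality in the $2n$ variables $(P,g)$. If $k$ points realize all truth patterns, then raising the thresholds slightly makes all these patterns strict. So either $k<2n$ or $2^k\le(4ek/n)^{2n}$, and the pseudo-dimension is $O(n)$.

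Let $\tau=\eps/3$, $\mu=\tau/4$, and $\nu=1/(2\Lambda)$. With $m=O(n\Lambda\eps^{-2}\log(2\Lambda))$, the first fact gives $|\hat\E\phi_{P,g}-\E\phi_{P,g}|\le\frac{\mu}{1-\mu}\cdot\frac{5}{2\Lambda}\le\tau/\Lambda$ for all these functions. With $\hat F$ and $r$ as in section \ref{Sec:LN}, this says:
$$-\tau\Delta_P\preceq\hat F(P)-F_W(P)\preceq\tau\Delta_P\,.$$
Testing with $g=P$ gives $|Pr-1|\le\tau$, and letting $P\to\e_x$ gives $|r(x)-1|\le\tau$.

Let $V$ have the columns $c_yw_y/(1+\tau)$, together with one output for each $x$ that only $x$ can produce, with probability $1-r(x)/(1+\tau)\in[0,2\tau]$. Then $-2\tau\Delta_P\preceq F_V(P)-F_W(P)\preceq3\tau\Delta_P$. Therefore:
$$\chi^2(RV\|PV)\le\chi^2(RW\|PW)+\eps\,\chi^2(R\|P)\,,$$
and likewise with $V$ and $W$ exchanged. These inequalities extend to all $P$, with values in $[0,\infty]$, by mixing $P$ with a vanishing amount of the uniform pmf.

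After division by $1+\eps$, the displayed inequality says that a flagged mixture of $W$ and the identity channel is less noisy than a flagged mixture of $V$ and a constant channel. Proposition \ref{Prop:Equiv} transfers it, and its counterpart, to every operator convex $f$. This proves \eqref{Eq:Quad}.

For the converse, let $W$ map $i$ to the unordered pair $\{i,j\}$, where $j$ is uniform on $\X\setminus\{i\}$. For $T\subseteq\X\setminus\{i\}$, let $N_V(i,T)$ be the probability that input $i$ produces an output of $V$ that no input in $T$ can produce. For our channel, $N_W(i,T)=1-|T|/(n-1)$.

For non-empty $T$, let $P_\lambda$ put mass $\lambda$ on $i$ and spread the rest uniformly over $T$. Then $D(\e_i\|P_\lambda)=\log(1/\lambda)$, while $D(\e_iV\|P_\lambda V)-N_V(i,T)\log(1/\lambda)$ stays bounded as $\lambda\to0$. So \eqref{Eq:Quad} implies:
\begin{equation}
\label{Eq:N}
\left|N_V(i,T)-1+\frac{|T|}{n-1}\right|\le\eps\,,
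\end{equation}
which also holds for empty $T$.

Fix $i$, and let the random variable $Q$ count the other inputs that could have produced the output of $V$ on input $i$. Taking $T=\X\setminus\{i\}$ in \eqref{Eq:N} gives $\P(Q=0)\le\eps$. Averaging \eqref{Eq:N} over all $T$ gives:
$$\frac12-\eps\le\E\big[2^{-Q}\big]\le\eps+\frac14+\frac14\,\P(Q=1)\,,$$
so $\P(Q=1)\ge1-8\eps$. Let $A_i$ be the set of $j\ne i$ such that some column of $V$ has support exactly $\{i,j\}$. For $T=\X\setminus(A_i\cup\{i\})$, we have $N_V(i,T)\ge\P(Q=1)$. Then \eqref{Eq:N} gives $|A_i|\ge(1-9\eps)(n-1)$. Hence $\out(V)\ge\frac12\sum_i|A_i|\ge(1-9\eps)\binom n2$.
\end{proof}

\section{Conclusion}
\label{Sec:Conclusion}

We have shown that nearly linearly many outputs approximate the mutual information of any channel, for all sources and all codes, up to a small relative error and a small additive error per channel use. When likelihood ratios are bounded, a comparable number preserves all operator convex $f$-divergences and their contraction coefficients in relative error. For arbitrary channels, additive control of all contraction ratios has quadratic worst case cost, up to a logarithm.

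Several problems remain. We do not know the best logarithmic factors or the best dependence on $\eps$ in Theorem \ref{Thm:MI}. We also do not know whether its additive term can be removed at near-linear cost for channels with zero entries, by allowing new columns. The optimal exponent of $K$ in Theorem \ref{Thm:LN} lies between $\frac12$ and $2$, and the worst case cubic dependence on $n$ in Corollary \ref{Cor:Below} may not be tight. Finally, we give no efficient way to verify that a sample is good, so a deterministic polynomial time construction would be valuable.

\appendices

\section{Proof of Proposition \ref{Prop:Opt}}
\label{App:Opt}

\begin{proof}
\textbf{Part 1:} For uniform $P$, we have $\log\out(V)\ge I(P,V)\ge(1-\eps)\log n-\eps\gamma$.

\textbf{Part 2:} Let the inputs be the $n=2^k-1$ hyperplanes through the origin in $\mathbb F_2^k$, and let the output be a uniform point of the input hyperplane. Then $\Lambda\le2$. If $P$ is uniform on two inputs, then $I(P,W)=\frac12\log2$, so $I(P,V)>\frac15$. For such $P$, the mutual information is at most $\log 2$ times the total variation distance between the two rows. Hence the rows of $V$ have pairwise $\ell^1$-distances above $\frac12$. They lie in the unit $\ell^1$-ball of $\R^{\out(V)}$, and comparing volumes gives $n\le5^{\out(V)}$.

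\textbf{Part 3:} Split $\X$ into sets $A$ and $B$ of size $k=n/2$, and let $\Y=A\times B$. Input $a\in A$ produces a uniform element of $\{a\}\times B$. Input $b\in B$ produces a uniform element of $A\times(B\setminus\{b\})$. Thus $(a,b)$ is the only output that is possible under $a$ and impossible under $b$.

For $P_\lambda=\lambda\e_a+(1-\lambda)\e_b$, this output alone contributes $(\lambda/k)\log(1/\lambda)$ to $I(P_\lambda,W)$. If $V$ has the stated form and omits this column, then $D(\e_aV\|\e_bV)$ is finite and $I(P_\lambda,V)\le\lambda D(\e_aV\|\e_bV)$. This contradicts \eqref{Eq:Main} with $\gamma=0$ as $\lambda\to0$. So all $k^2$ columns must be kept.
\end{proof}

\section{Proof of Proposition \ref{Prop:K}}
\label{App:K}

\begin{proof}
Let the outputs of $W$ be the $J$ subsets $A\subset\X$ of size $n/2$. Set $w_A(x)=cK$ for $x\in A$ and $w_A(x)=c$ otherwise, where $c=2/(J(K+1))$. For non-empty $T\subseteq\X$, write $w(T)=\sum_{j\in T}w(j)$, let $P_T$ be uniform on $T$, and define:
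$$E_W(x,T)\triangleq\sum_{y:\,w_y(x)>0}\frac{w_y(x)^2}{w_y(T)}=\frac{1+\chi^2(\e_xW\|P_TW)}{|T|}\,.$$
By Proposition \ref{Prop:Equiv}, $V$ satisfies \eqref{Eq:LN} for $\chi^2$-divergence. So $\frac12E_W\le E_V\le E_W<\infty$.

Suppose $\out(V)<J$. Fix an output $A$ of $W$ and an input $x\in A$, and let $T=\X\setminus A$. The column $w_A$ alone gives $E_W(x,T)\ge2cK^2/n\ge2K/(nJ)=6J$. Hence some column $v$ of $V$ has $v(x)^2\ge3v(T)>0$.

For $j\in A$, the set $T\cup\{j\}$ meets every subset of size $n/2$. So $w_y(T\cup\{j\})\ge cK\ge w_y(x)$ for all $y$, and $E_W(x,T\cup\{j\})\le1$. It follows that $v(x)^2\le v(T)+v(j)$, and therefore $v(j)\ge2v(T)>0$. Thus every entry of $v$ in $A$ strictly exceeds every entry outside $A$. Different sets $A$ then require different columns, so $\out(V)\ge J$, a contradiction.
\end{proof}

\end{document}
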